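\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ppt}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dv}{\operatorname{div}}

\title{An obstruction and two positive results for the approximate\\
null controllability of quasilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit a theorem of Cîndea and Lacour on the approximate null controllability, in arbitrary time, of $\partial_t y-\dv(F(|\nabla y|)\nabla y)=\chi_\omega\varphi$. As printed, it holds vacuously, because one of its integrability assumptions is never satisfied. If that assumption is deleted, the conclusion is false for every remaining $F$, as soon as the control region misses a ball. We then give short proofs of the conclusion for two classes of nondecreasing fluxes $rF(r)$: those comparable to $r^{p-1}$ at infinity with $p>2$, and those whose derivative tends to a positive constant at a power rate. Both proofs rest on the Borsuk--Ulam theorem. The first uses no linear control theory and gives one scalar control for all initial data. These results decide the question for $F(r)=k+(\mu+r^2)^{(p-2)/2}$ with $k,\mu\ge0$ and $p>1$, when the control region misses a ball. The case of a general bounded $F$ is left open.
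\end{abstract}

\section{Introduction}

We are concerned with the control system
\begin{equation}\label{eq:0}
\left\{
\begin{array}{ll}
\partial_t y-\dv\left(F(|\nabla y|)\nabla y\right)=\chi_\omega\varphi&\text{ in }Q_T=(0,T)\times\Omega\\
y=0&\text{ on }(0,T)\times\partial\Omega\\
y(0)=y^0&\text{ in }\Omega.
\end{array}
\right.
\end{equation}
The set $\Omega\subset\mathbb R^N$ is open, bounded, connected and smooth, and $\omega\subset\Omega$ is open. The function $\chi_\omega\in C^\infty(\overline\Omega)$ vanishes outside $\omega$ and equals $1$ on some nonempty open set. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. System~\eqref{eq:0} is \emph{approximately null controllable in time $T$} if, for all $y^0\in L^2(\Omega)$ and $\varepsilon>0$, some $\varphi\in C^\infty(\overline{Q_T})$ gives $\|y(T)\|\le\varepsilon$.

The main result of Cîndea and Lacour \cite[Theorem 1.2]{CL} asserts this property for all $T>0$ when $F:\mathbb R_+\to(0,\infty)$ satisfies, for some $p>1$:
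\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $F\in W^{1,\infty}(\mathbb R_+)\cap C^\infty(\mathbb R_+)\cap L^2(\mathbb R_+)\cap L^{\frac p{p-1}}(\mathbb R_+)$;
\item\label{A2} $\Phi(r)=\int_0^r sF(s)\,ds$ is convex and belongs to $W^{1,\frac p{p-1}}(\mathbb R_+)$;
\item\label{A3} $k_1+C_1(\mu+r^2)^{\frac{p-2}2}\le F(r)\le k_2+C_2(\nu+r^2)^{\frac{p-2}2}$, with $C_1,C_2,\mu,\nu>0$ and $k_1,k_2\ge0$.
\end{enumerate}
Taken literally, this statement has a one-line proof.

\begin{ppt}\label{ppt:void}
No positive $F$ satisfies \ref{A2}. Hence \cite[Theorem 1.2]{CL}, as printed, holds vacuously.
\end{ppt}

\begin{proof}
On $[1,\infty)$ both $\Phi$ and $\Phi'$ are positive and nondecreasing, so neither is in $L^{\frac p{p-1}}(\mathbb R_+)$.
\end{proof}

The meaningful question arises when only the convexity is kept in \ref{A2}. We show that the statement is then \emph{false}, so this version admits no proof at all. One may also read \ref{A1} locally, as proposed in \cite[Remark 3.1]{CL} and as required by the numerical example of that paper. This admits new nonlinearities, and for two classes of them we prove the conclusion by a short argument. Our standing assumption, which follows from \ref{A1} (global or local), \ref{A3} and the convexity of $\Phi$, is:
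\begin{enumerate}[label=(H)]
\item\label{H} $F$ is positive and continuous on $(0,\infty)$, the flux $g(r)=rF(r)=\Phi'(r)$ is nondecreasing, $g(0^+)=0$, and $g(r)\ge cr^\sigma$ for $r\ge1$, with some $c,\sigma>0$.
\end{enumerate}
Under \ref{H}, problem~\eqref{eq:0} is well posed as a gradient flow (see Section~\ref{ss:sol}).

The heat equation is null controllable in any time \cite{LR,FI}. For gradient dependent coefficients, null controllability of small regular data is proved in \cite{FLTM}. Apart from \cite{CL}, we know of no work on large data in arbitrary time for~\eqref{eq:0}. The closest results concern $\partial_ty-\Delta\phi(y)$. Díaz and Ramos \cite{DR} found an obstruction to approximate controllability for fast diffusion, and a positive result when $\phi$ is essentially linear at infinity. Coron, Díaz, Drici and Mingazzini \cite{CDDM} obtained global null controllability for slow diffusion in one dimension, using both a boundary control and an internal control depending only on time.

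Our first theorem transposes the obstruction of \cite{DR} to~\eqref{eq:0}. Localized estimates of this kind are also classical for semilinear equations \cite{FZ}.

\begin{thm}\label{thm:neg}
Assume \ref{H}, that $\Omega\setminus\omega$ contains an open ball $B$, and that $F(r)=O(r^{p-2})$ as $r\to\infty$ for some $p\in(1,2)$. There are $c,C>0$ such that, for all $T,L>0$, all $y^0\in L^2(\Omega)$ with $y^0\ge L$ on $B$, and all $\varphi\in L^2(Q_T)$,
\[
\|y(T)\|\ge cL-e^{CT}.
\]
Thus there is no time in which~\eqref{eq:0} is approximately null controllable. The growth condition holds, in the form $F(r)=O(r^{-1/2})$, for every $F$ satisfying \ref{H} and \ref{A1}.
\end{thm}

An explicit counterexample is $F(r)=(1+r^2)^{-1/3}$. It satisfies \ref{A1} and \ref{A3} with $p=\frac43$, and $\Phi''(r)=(1+r^2)^{-4/3}(1+r^2/3)>0$.

The next two theorems are the positive results. The first covers every $F$ satisfying \ref{H} and \ref{A3} with $p>2$.

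\begin{thm}\label{thm:super}
Assume \ref{H} and $cr^{p-2}\le F(r)\le Cr^{p-2}$ for $r\ge1$, where $p>2$ and $c,C>0$. For all $T,\varepsilon>0$ there is $h\in C_c^\infty(0,T)$ such that the control $\varphi(t,x)=h(t)\chi_\omega(x)$ gives
\[
\|y(T)\|\le\varepsilon\qquad\text{for every }y^0\in L^2(\Omega).
\]
\end{thm}

\begin{thm}\label{thm:lin}
Assume \ref{H}, that $g$ is $C^1$ on $[1,\infty)$, and that $g'(r)=k+O(r^{-\alpha})$ as $r\to\infty$, where $k,\alpha>0$. Then~\eqref{eq:0} is approximately null controllable in every time $T>0$, with controls in $C_c^\infty(Q_T)$.
\end{thm}

Together, the three theorems settle the model nonlinearities appearing in \ref{A3}.

\begin{coro}\label{coro:model}
Let $F(r)=k+(\mu+r^2)^{\frac{p-2}2}$ with $k,\mu\ge0$ and $p>1$, let $T>0$, and assume that $\Omega\setminus\omega$ contains a ball. Then~\eqref{eq:0} is approximately null controllable in time $T$ if and only if $k>0$ or $p\ge2$.
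\end{coro}

\begin{coro}\label{coro:exact}
Let $F(r)=1+r^{p-2}$ with $1<p<2$. For all $T>0$ and $y^0\in L^2(\Omega)$, some $\varphi\in C_c^\infty(Q_T)$ gives $y(T)=0$.
\end{coro}

For the $p$-Laplacian ($k=\mu=0$), it follows that \cite[Corollary 1.1]{CL} is true for all $p\ge2$, whereas \cite[Corollaries 1.1 and 1.2]{CL} fail for $p<2$. Corollary~\ref{coro:exact} proves \cite[Corollary 1.3]{CL} and extends it to all $p\in(1,2)$.

The argument of \cite{CL} regularizes the coefficient, studies how linear controls depend on it, and applies a fixed point theorem in a function space. Its last step needs a bound on the control that is uniform in the regularization parameter, and this bound is not established there. We use none of these steps. Following Coron's return method \cite{Coron}, we look for a large trajectory that starts at $0$, ends near $0$, and along which the influence of the initial datum can be removed. Since the equation is odd, the Borsuk--Ulam theorem supplies a large trajectory whose first Fourier modes vanish at time $T$, and dissipation makes the other modes small.

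Some related ideas appear in recent work on other equations. Le Balc'h and Souplet \cite{LS} use a large constant source to make a solution of the heat equation nonnegative. Lü and Wang \cite{LW} combine comparison with finitely many conditions on the final state for the one-dimensional cubic heat equation. Niu and Xiang \cite{NX} use a rapidly decaying reference trajectory for the Schrödinger equation. We are not aware of an earlier use of the Borsuk--Ulam theorem to select such a trajectory.

Below, $c$ and $C$ are positive constants that may change from line to line. Section~\ref{sec:lin} gathers the linear facts, which are not needed for Theorems~\ref{thm:neg} and~\ref{thm:super}. Section~\ref{sec:quasi} proves the theorems and corollaries. Section~\ref{sec:concl} describes what remains open.

\section{Controllability of the linear equation}\label{sec:lin}

Let $(e_j)_{j\ge1}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Let $P_m$ be the orthogonal projection onto $V_m=\operatorname{span}(e_1,\dots,e_m)$, so that
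\begin{equation}\label{eq:high}
\|\nabla u\|^2\ge\lambda_{m+1}\|u\|^2\qquad(u\in H_0^1(\Omega),\ P_mu=0).
\end{equation}
We quote two published results.

\begin{ppt}[Null controllability \cite{LR,FI}]\label{ppt:heat}
For $k,\tau>0$ there is a bounded linear map $\Lambda:L^2(\Omega)\to L^2(Q_\tau)$ such that, for every $v^0\in L^2(\Omega)$, the solution of $\partial_tv-k\Delta v=\chi_\omega\Lambda v^0$, $v(0)=v^0$, with zero Dirichlet data, satisfies $v(\tau)=0$.
\end{ppt}

\begin{ppt}[Spectral inequality {\cite[Theorems 3 and 5]{AEWZ}}]\label{ppt:spec}
Let $B=B_\varrho(x_0)$ with $\varrho\le1$ and $B_{4\varrho}(x_0)\subset\Omega$, and let $b>0$. There is $C$ such that
$\|u\|\le Ce^{C\sqrt{\lambda_m}}\|u\|_{L^1(Z)}$
for all $m$, all $u\in V_m$ and all measurable $Z\subset B$ with $|Z|\ge b$.
\end{ppt}

We shall use the second one in the following form.

\begin{lem}\label{lem:grad}
Let $\gamma>0$. The measure of $\{x\in\Omega:|\nabla u(x)|<e^{-\gamma\lambda_m}\|u\|\}$ tends to $0$ as $m\to\infty$, uniformly in $u\in V_m$.
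\end{lem}

\begin{proof}
Finitely many balls as in Proposition~\ref{ppt:spec} cover $\Omega$ up to a set of arbitrarily small measure, so it suffices to work in one such ball $B$. Let $\|u\|=1$, $\delta=e^{-\gamma\lambda_m}$ and $Z=B\cap\{|\nabla u|<\delta\}$. Take $0\le\eta\in C_c^\infty(\Omega)$ equal to $1$ on $B$, and set $\theta(r)=\max(-\delta,\min(r,\delta))$. For each $i$, integration by parts and elliptic regularity give
\[
\int_Z(\partial_i^2u)^2\le\int_\Omega\eta\,\partial_i^2u\;\partial_i\big[\theta(\partial_iu)\big]
=-\int_\Omega\partial_i(\eta\,\partial_i^2u)\,\theta(\partial_iu)\le C\delta\|u\|_{H^3(\Omega)}\le C\delta\lambda_m^{3/2}.
\]
Fix $b>0$. If $|Z|\ge b$, Proposition~\ref{ppt:spec} applied to $\Delta u\in V_m$ yields
$\lambda_1\le\|\Delta u\|\le C\lambda_m^{3/4}e^{C\sqrt{\lambda_m}-\gamma\lambda_m/2}$.
This is impossible for large $m$.
\end{proof}

\section{Controllability of the quasilinear equation}\label{sec:quasi}

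\subsection{Solutions and a local energy estimate}\label{ss:sol}

For $u\in L^2(\Omega)$, set $E(u)=\int_\Omega\Phi(|\nabla u|)$ if $u\in W_0^{1,1}(\Omega)$, and $E(u)=+\infty$ otherwise. Under \ref{H}, this functional is even, convex, lower semicontinuous and densely defined. By \cite[Théorèmes 3.4 and 3.6]{Brezis}, for $y^0\in L^2(\Omega)$ and $f\in L^2(Q_T)$ there is a unique $y\in C([0,T];L^2(\Omega))\cap H^1_{\rm loc}((0,T];L^2(\Omega))$ with $y(0)=y^0$ such that, for almost every $t$, $E(y)<\infty$ and
\begin{equation}\label{eq:vi}
(f-\partial_ty,\,v-y)\le E(v)-E(y)\qquad(v\in L^2(\Omega)).
\end{equation}
Moreover $E(y)$ is locally absolutely continuous on $(0,T]$, and $\frac d{dt}E(y)=-\|\partial_ty\|^2$ on intervals where $f=0$.

We call $y$ the solution with source $f$; problem~\eqref{eq:0} corresponds to $f=\chi_\omega\varphi$. If $F$ is comparable to $r^{p-2}$ at infinity, then $E$ is differentiable on $W_0^{1,p}(\Omega)\cap L^2(\Omega)$ and $y$ is the usual weak solution. This applies to Theorems~\ref{thm:super} and~\ref{thm:lin} and to all the explicit examples above.

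Changing the signs of $y^0$ and $f$ changes the sign of $y$. Taking $v=0$ in~\eqref{eq:vi} gives
\begin{equation}\label{eq:energy}
\tfrac12\tfrac d{dt}\|y\|^2+E(y)\le(f,y).
\end{equation}
If $z$ is a solution with source $\tilde f$, then for $s\le t$
\begin{align}
\|(y-z)(t)\|&\le\|(y-z)(s)\|+\int_s^t\|f-\tilde f\|,\label{eq:contr}\\
\|(y-z)_+(t)\|&\le\|(y-z)_+(s)\|\qquad\text{if }f\le\tilde f.\label{eq:order}
\end{align}
Both follow by adding the inequalities~\eqref{eq:vi} for $y$ and for $z$. For~\eqref{eq:contr}, test them with $z$ and $y$. For~\eqref{eq:order}, test them with $\min(y,z)$ and $\max(y,z)$, whose energies add up to $E(y)+E(z)$.

By~\eqref{eq:contr}, replacing a control by a smooth $L^2$ approximation changes $y(T)$ arbitrarily little, uniformly in $y^0$. It is therefore enough to construct $h\in L^2(0,T)$ in Theorem~\ref{thm:super} and $\varphi\in L^2(Q_T)$ in Theorem~\ref{thm:lin}.

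The following Caccioppoli inequality is used both for $p<2$ and for $p>2$.

\begin{lem}\label{lem:local}
Assume \ref{H} and $\Phi(r)\le C(1+r^p)$ with $p>1$. Let $q\ge p$ and $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. If $y$ is a solution with source $f$ and $L\in\mathbb R$, then $w=(L-y)_+$ satisfies
\[
\frac12\frac d{dt}\int_\Omega\eta^qw^2+\int_\Omega\eta^qfw+\int_\Omega\eta^q\Phi(|\nabla w|)\le C+C\int_{\{\eta>0\}}\eta^{q-p}w^p,
\]
with $C$ independent of $y$, $f$, $L$ and $T$.
\end{lem}

\begin{proof}
Take $v=y+\eta^qw$ in~\eqref{eq:vi}. The left-hand side of~\eqref{eq:vi} is then the sum of the first two terms above. On $\{y<L,\ \eta>0\}$ we have $\nabla w=-\nabla y$ and $\nabla v=(1-\eta^q)\nabla y+\eta^q\,(qw\nabla\eta/\eta)$. Elsewhere $\nabla v=\nabla y$ almost everywhere. By convexity,
\[
E(v)-E(y)\le-\int_\Omega\eta^q\Phi(|\nabla w|)+\int_{\{\eta>0\}}\eta^q\,\Phi\Big(\frac{qw|\nabla\eta|}\eta\Big),
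\]
and the bound on $\Phi$ concludes the proof.
\end{proof}

\subsection{Lack of controllability for sublinear fluxes}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Apply Lemma~\ref{lem:local} with a nonzero $\eta\in C_c^\infty(B)$ and $q=\frac{2p}{2-p}$. The source vanishes on $B$, and
$\eta^{q-p}w^p=(\eta^qw^2)^{p/2}\le1+\eta^qw^2$.
Hence $J(t)=\int_\Omega\eta^qw(t)^2$ satisfies $J'\le C(1+J)$ and $J(0)=0$, so $J(T)\le e^{CT}$ whatever the control. Since $L\le|y|+w$,
\[
L\|\eta^{q/2}\|\le\|y(T)\|+J(T)^{1/2},
\]
which is the required estimate. For the last assertion, the monotonicity of $g$ gives
\[
\|F\|_{L^2(\mathbb R_+)}^2\ge\int_r^\infty\frac{g(r)^2}{s^2}\,ds=rF(r)^2.\qedhere
\]
\end{proof}

\subsection{Controllability for superlinear fluxes}

We use the Borsuk--Ulam theorem \cite{Borsuk} in the following form: \emph{a continuous odd map from a sphere centred at the origin of an $(m+1)$-dimensional normed space into an $m$-dimensional space has a zero.}

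In this subsection $F$ is as in Theorem~\ref{thm:super}, so that $cr^p-C\le\Phi(r)\le C(1+r^p)$ with $p>2$. For $M\in\mathbb R$, let $S_M(t)u$ be the solution with initial datum $u$ and source $M\chi_\omega^2$, and write $S=S_0$. We first recall the classical universal bound.

\begin{lem}\label{lem:compact}
For each $s>0$, the set $S(s)L^2(\Omega)$ is bounded in $H_0^1(\Omega)$.
\end{lem}

\begin{proof}
Let $H(t)=\|S(t)u\|^2$. By~\eqref{eq:energy} and Poincaré's inequality, $H'\le C-cH^{p/2}$. As $p>2$, this bounds $H(s/2)$ independently of $u$. The energy is nonincreasing, so integrating~\eqref{eq:energy} over $(s/2,s)$ gives $sE(S(s)u)\le H(s/2)$.
\end{proof}

Next, a large source in $\omega$ lifts the solution in the whole of $\Omega$. The proof adapts a standard truncation argument for supersolutions in nonlinear potential theory.

\begin{lem}\label{lem:push}
For almost every $s\in(0,1)$, we have $\|(v-S_M(s)u)_+\|\to0$ as $M\to+\infty$, for all $u,v\in L^2(\Omega)$.
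\end{lem}

\begin{proof}
By~\eqref{eq:contr} it is enough to treat a countable dense set of data $u$, hence a single $u$. By~\eqref{eq:order}, the functions $y_M(t)=S_M(t)u$ increase with $M$ to a limit $Y:Q_1\to(-\infty,+\infty]$. For $M\ge0$ and $L\ge1$, the function $w=(L-y_M)_+$ is at most $L+|S(\cdot)u|$, and $S(\cdot)u\in L^p(Q_1)$ by~\eqref{eq:energy}. Integrating Lemma~\ref{lem:local} in time, with $q=p$, we get
\begin{equation}\label{eq:push}
M\iint_{Q_1}\eta^p\chi_\omega^2\,w+\iint_{Q_1}\eta^p|\nabla w|^p\le CL^p,
\end{equation}
where $C$ depends on $u$ and $\eta$, but not on $M$ or $L$.

Let $M\to\infty$ and then $L\to\infty$. The first term of~\eqref{eq:push} shows that $Y=+\infty$ almost everywhere on $(0,1)\times\{\chi_\omega\ne0\}$. By dominated convergence, $w/L$ tends in $L^p(Q_1)$ to the indicator function of $\{Y<\infty\}$. By the second term of~\eqref{eq:push}, this indicator belongs to $L^p(0,1;W^{1,p}(\Omega'))$ for every $\Omega'\Subset\Omega$.

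A Sobolev function with values in $\{0,1\}$ has zero gradient, and $\Omega$ is connected. So for almost every $s$ we have $Y(s)=+\infty$ almost everywhere in $\Omega$. For such $s$, dominated convergence gives the result for every $v$.
\end{proof}

It follows that the sequence ``wait, push, wait'' erases the initial datum. The limit $U$ below is the analogue of the maximal solution, or friendly giant, of the porous medium equation \cite{DK}.

\begin{lem}\label{lem:forget}
Let $s$ be as in Lemma~\ref{lem:push}, and let $G_M=S(s)\circ S_M(s)\circ S(s)$. There is $U\in L^2(\Omega)$ such that $G_Mu\to U$ in $L^2(\Omega)$ as $M\to+\infty$, uniformly in $u\in L^2(\Omega)$.
\end{lem}

\begin{proof}
The closure $K$ of $S(s)L^2(\Omega)$ in $L^2(\Omega)$ is compact by Lemma~\ref{lem:compact}. Take any sequences $M_j\to+\infty$ and $u_j\in L^2(\Omega)$. Along a subsequence, $S(s)u_j\to u$ and $G_{M_j}u_j\to U$, with $u,U\in K$. For every $v\in L^2(\Omega)$, \eqref{eq:order}, \eqref{eq:contr} and Lemma~\ref{lem:push} give
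\[
\|(S(s)v-G_{M_j}u_j)_+\|\le\|(v-S_{M_j}(s)u)_+\|+\|S(s)u_j-u\|\longrightarrow0.
\]
Thus $U\ge S(s)v$ for all $v$, so $U$ is the greatest element of $K$. In particular $U$ does not depend on the sequences, which proves the uniform convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
By Lemma~\ref{lem:compact} and~\eqref{eq:high}, there is $m$ such that
\begin{equation}\label{eq:m}
u\in S(T/2)L^2(\Omega)\ \text{ and }\ P_mu=0\quad\Longrightarrow\quad\|u\|\le\varepsilon/3.
\end{equation}
Choose $s$ as in Lemma~\ref{lem:push} with $3(m+1)s\le T/2$. By Lemma~\ref{lem:forget}, choose $M>0$ such that the range of $G_M$ has diameter at most $\varepsilon/3$. By oddness, the same holds for $G_{-M}$.

For $a\in\mathbb R^{m+1}$, let $h_a=a_j$ on $((3j-2)s,(3j-1)s)$ for $1\le j\le m+1$, and $h_a=0$ elsewhere. With the source $h_a\chi_\omega^2$, the evolution from time $3(j-1)s$ to time $3js$ is the map $G_{a_j}$. Let $z_a$ be the solution with this source and $z_a(0)=0$.

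The map $a\mapsto P_mz_a(T)$ is odd, and it is continuous by~\eqref{eq:contr}. By the Borsuk--Ulam theorem, it vanishes at some $a$ with $\max_j|a_j|=M$. For this $a$, \eqref{eq:m} gives $\|z_a(T)\|\le\varepsilon/3$.

Let $y$ have the same source and any initial datum, and pick $j$ with $|a_j|=M$. Both $y(3js)$ and $z_a(3js)$ lie in the range of $G_{a_j}$, so $\|y(T)-z_a(T)\|\le\varepsilon/3$ by~\eqref{eq:contr}. Finally, replacing $h_a$ by a sufficiently close $h\in C_c^\infty(0,T)$ changes $y(T)$ by at most $\varepsilon/3$, uniformly in $y^0$.
\end{proof}

\subsection{Controllability for asymptotically linear fluxes}

Now let $F$ be as in Theorem~\ref{thm:lin}. We may assume $\alpha<1$. Set $\beta=\alpha/2$ and $R(\xi)=F(|\xi|)\xi-k\xi$. Integrating the assumption on $g'$ gives
\begin{equation}\label{eq:asym}
|g(r)-kr|\le C(1+r)^{1-\alpha},\qquad|2\Phi(r)-kr^2|\le C(1+r)^{2-\alpha}.
\end{equation}
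Hence $|R(\xi)|\le C(1+|\xi|)^{1-\alpha}$ for all $\xi$, and $|DR(\xi)|\le C|\xi|^{-\alpha}$ for $|\xi|\ge1$. Using the second bound if $|\xi|\ge2(1+|\zeta|)$ and the first otherwise, we obtain
\begin{equation}\label{eq:R}
|R(\xi+\zeta)-R(\xi)|\le\frac{C(1+|\zeta|)}{(1+|\xi|+|\zeta|)^{\alpha}}\le C(1+|\zeta|)^{1-\beta}(1+|\xi|)^{-\beta}.
\end{equation}
Consequently, perturbations of a solution with a large gradient almost solve the heat equation. For an interval $I$, let $\|\cdot\|_I$ be the norm of $L^2(I\times\Omega)$.

\begin{lem}\label{lem:pert}
Let $y,z$ be solutions on $I=(t_0,t_1)\subset(0,T)$ with sources $f,\tilde f$. Let $v$ solve $\partial_tv-k\Delta v=f-\tilde f$, $v(t_0)=(y-z)(t_0)$, with zero Dirichlet data. Then $w=y-z-v$ satisfies
\[
\sup_I\|w\|+\|\nabla w\|_I\le C\,(1+\|\nabla v\|_I)^{1-\beta}\,\big\|(1+|\nabla z|)^{-1}\big\|_I^{\beta},
\]
where $C$ depends only on $F$, $\Omega$ and $T$.
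\end{lem}

\begin{proof}
We have $w\in L^2(I;H_0^1(\Omega))$, $w(t_0)=0$ and $\partial_tw-k\Delta w=\dv(R(\nabla y)-R(\nabla z))$. The energy estimate for the heat equation, \eqref{eq:R} and Hölder's inequality give
\[
\sup_I\|w\|+\|\nabla w\|_I\le C\,(1+\|\nabla v\|_I+\|\nabla w\|_I)^{1-\beta}\,\big\|(1+|\nabla z|)^{-1}\big\|_I^{\beta}.
\]
The last factor is at most $|Q_T|^{\beta/2}$, so Young's inequality yields $\|\nabla w\|_I\le C(1+\|\nabla v\|_I)$. Inserting this bound in the right-hand side proves the lemma.
\end{proof}

The next lemma replaces the universal bound. It is a version of the Dirichlet quotient argument for backward uniqueness \cite{BT}.

\begin{lem}\label{lem:decay}
There is $\kappa=\kappa(F,\Omega,T)>0$ with the following property. Given $\varepsilon>0$, for all large $m$, every solution $z$ with zero source on $(T/2,T)$ such that $P_mz(T)=0$ and $\|z(T)\|\ge\varepsilon$ satisfies $\|z(T/2)\|\ge\varepsilon e^{2\kappa\lambda_{m+1}}$.
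\end{lem}

\begin{proof}
Write $\lambda=\lambda_{m+1}$, $H=\|z\|^2$, $\mathcal E=E(z)$ and $D=\int_\Omega g(|\nabla z|)|\nabla z|$. The constants below do not depend on $z$, $m$ or $\varepsilon$. By~\eqref{eq:asym}, $\mathcal E\ge\frac k4\|\nabla z\|^2-C$. So for large $m$, \eqref{eq:high} gives $\mathcal E(T)\ge\frac k8\lambda H(T)\ge1$, and hence $\mathcal E\ge1$ on $(T/2,T]$.

Convexity gives $D\ge\mathcal E$, while \eqref{eq:asym} and Hölder's inequality give $2\mathcal E-D\le C\mathcal E^{1-\beta}$. Therefore $2\mathcal E/D\le1+C\mathcal E^{-\beta}$. Since $D=-(\partial_tz,z)$, we have $H'=-2D$ and $-\mathcal E'=\|\partial_tz\|^2\ge D^2/H$. Thus
\[
-\frac{H'}H=\frac{2D}H\le-\frac{2\mathcal E'}D\le-\frac{\mathcal E'}{\mathcal E}\,\big(1+C\mathcal E^{-\beta}\big).
\]
Integrating from $t$ to $T$ and using $\mathcal E(T)\ge1$, we find
\[
\frac{\mathcal E(t)}{H(t)}\ge e^{-C/\beta}\,\frac{\mathcal E(T)}{H(T)}\ge c\lambda.
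\]
Hence $H'\le-2\mathcal E\le-2c\lambda H$ on $(T/2,T)$, and we may take $\kappa=cT/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Set $\gamma=\beta\kappa/3$, fix $\tau\in(0,T/4)$ with $2k\tau\le\gamma$, and take $\Lambda$ from Proposition~\ref{ppt:heat}. Let $I=(\tau,2\tau)$. For $m\ge1$ write $\lambda=\lambda_{m+1}$. All constants below are independent of $m$.

\emph{The reference trajectory.} For $\psi\in V_{m+1}$, solve~\eqref{eq:0} from the initial datum $0$, with the control $-\Lambda\psi$ on $(0,\tau)$ and $0$ afterwards. The final state is an odd continuous function of $\psi$. By the Borsuk--Ulam theorem, there is $\psi$ with $\|\psi\|=e^{\kappa\lambda}$ whose solution $z_m$ satisfies $P_mz_m(T)=0$.

Let $v$ solve the heat equation with diffusivity $k$, initial datum $0$ and the same control. Then $v(t)=e^{kt\Delta}\psi$ for $t\ge\tau$, and $\|\nabla v\|_{(0,T)}\le Ce^{\kappa\lambda}$. Lemma~\ref{lem:pert}, applied to the solutions $z_m$ and $0$, gives
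\begin{equation}\label{eq:close}
\sup_{(0,T)}\|z_m-v\|+\|\nabla(z_m-v)\|_{(0,T)}\le Ce^{(\kappa-3\gamma)\lambda}.
\end{equation}
In particular $\|z_m(T/2)\|\le Ce^{\kappa\lambda}$, so Lemma~\ref{lem:decay} forces $\|z_m(T)\|\to0$ as $m\to\infty$.

\emph{Its gradient is large on $I\times\Omega$.} For $t\in I$ we have $v(t)\in V_{m+1}$ and $\|v(t)\|\ge e^{(\kappa-\gamma)\lambda}$. By Lemma~\ref{lem:grad}, $|\nabla v|\ge e^{(\kappa-2\gamma)\lambda}$ outside a subset of $I\times\Omega$ whose measure tends to $0$. By~\eqref{eq:close} and Chebyshev's inequality, $|\nabla(z_m-v)|\le\frac12e^{(\kappa-2\gamma)\lambda}$ outside a set of measure at most $Ce^{-2\gamma\lambda}$. Since $\kappa>2\gamma$, it follows that
\[
\rho_m:=\big\|(1+|\nabla z_m|)^{-1}\big\|_I\longrightarrow0.
\]

\emph{Removing the initial datum.} Let $y_m$ start from $y^0$, with the same control as $z_m$ on $(0,\tau)$. By~\eqref{eq:contr}, $d_m=(y_m-z_m)(\tau)$ satisfies $\|d_m\|\le\|y^0\|$. Continue $y_m$ with the control $(\Lambda d_m)(t-\tau)$ on $I$, and with no control afterwards.

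Apply Lemma~\ref{lem:pert} to $y_m$ and $z_m$ on $I$. The linear solution in that lemma vanishes at time $2\tau$, and its gradient has norm at most $C\|y^0\|$ in $L^2(I\times\Omega)$. With~\eqref{eq:contr}, we conclude that
\[
\|y_m(T)\|\le\|z_m(T)\|+\|(y_m-z_m)(2\tau)\|\le\|z_m(T)\|+C(1+\|y^0\|)\rho_m^\beta\longrightarrow0.\qedhere
\]
\end{proof}

\begin{remark}
If $g(r)-kr$ is bounded for some $k>0$, there is a much shorter proof. This is the case for $F(r)=\frac1{10}\big(1+(1+r^2)^{-1/2}\big)$, the numerical example of \cite{CL}. Use no control until time $T-\tau$, and then apply the control of Proposition~\ref{ppt:heat} for the datum $y(T-\tau)$. The difference $w$ between the quasilinear and linear solutions satisfies $\partial_tw-k\Delta w=\dv R(\nabla y)$ and $w(T-\tau)=0$. Hence
\[
\|y(T)\|^2=\|w(T)\|^2\le\frac{\tau|\Omega|}{2k}\sup|R|^2,
\]
which tends to $0$ with $\tau$. Acting only on a short final interval is a known device for bounded semilinear terms \cite{BG}.
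\end{remark}

\begin{proof}[Proof of Corollary~\ref{coro:model}]
We have $g'(r)=k+(\mu+r^2)^{\frac{p-4}2}(\mu+(p-1)r^2)>0$, and \ref{H} holds. If $p>2$, apply Theorem~\ref{thm:super}. If $p=2$, or if $p<2$ and $k>0$, apply Theorem~\ref{thm:lin}. If $p<2$ and $k=0$, apply Theorem~\ref{thm:neg}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:exact}]
As in \cite[Theorem 1.3]{CL}, we combine approximate controllability with extinction in finite time. Choose $\ell\in[p,2)$ such that $W_0^{1,\ell}(\Omega)\subset L^2(\Omega)$. Since $r^\ell\le r^2+r^p$, an uncontrolled solution satisfies
\[
\tfrac12\tfrac d{dt}\|y\|^2\le-\int_\Omega|\nabla y|^\ell\le-c\|y\|^\ell.
\]
A state of norm at most $\varepsilon$ therefore reaches $0$ within time $C\varepsilon^{2-\ell}$. Choose $\varepsilon$ so that this time is at most $T/2$, apply Theorem~\ref{thm:lin} on $(0,T/2)$, and extend the control by zero.
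\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

The printed form of \cite[Theorem 1.2]{CL} is vacuous, and deleting its impossible assumption makes it false whenever the control region misses a ball. For such control regions, and under \ref{H} and \ref{A3} alone, the conclusion always holds if $p>2$, and always fails if $p<2$ and $k_2=0$.

In the other cases $F$ is bounded, and our answer is incomplete. It is negative if $F$ decays like a power, and positive if $(rF(r))'$ tends to a positive constant at a power rate. We do not know what happens, for example, when $F$ oscillates between two positive constants at infinity.

Two further questions are left open. One is whether exact null controllability holds for the $p$-Laplacian with $p>2$. The other is whether Theorems~\ref{thm:super} and~\ref{thm:lin} extend to monotone fluxes that are not odd in $\nabla y$, for which the Borsuk--Ulam argument is not available.

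\end{document}
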